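# KERNEL RANK LOWER BOUNDS FOR 1-VERSUS-1-VERSUS-REST MACHINES ON THREE SEPARABLE CLASSES

Claude

*Autonomous unpublished manuscript*

The multi-class algorithms K-SVCR and ν-K-SVCR ask one function to separate two classes and to keep the other classes inside a tube. We show that this requirement can raise the necessary kernel rank from a constant to almost the number of examples. For each fixed $N\ge2$ we construct $l$ points in $R^N$ and a family of three-class labellings, all one-against-all separable by the quadratic kernel. A kernel chosen without the labels needs rank at least $l^{\alpha}/\log^2 l$, where $\alpha=\min\{\frac{N-1}{N},\frac{N+1}{N+3}\}$, before such a function can fit a constant fraction of the labellings without error. Rank $O(l^{1-1/N}\log^3 l)$ suffices, so the exponents $1/2$ for $N=2$ and $2/3$ for $N=3$ are exact. For $N\ge3$, a second family shows that ν-K-SVCR can degenerate completely. If its parameters are fixed with $\nu_1<1$ and the rank is at most $l^{(N+1)/(N+9)}/\log^8 l$, its only optimal solution is zero for almost all labellings.

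*Keywords:* Multi-class classification; ν-K-SVCR; Kernel rank; Monotone rank

## 1 INTRODUCTION

A multi-class problem is often solved by training several simpler machines and combining their outputs. In the one-against-all (1-a-a) scheme, each machine separates one class from the union of the others. In the one-against-one (1-a-1) scheme, each machine separates two classes and does not see the remaining examples.

Angulo et al. [2] merged the two schemes in K-SVCR. Its machine for a pair of classes is a single function that is large on the first class, negative on the second, and close to zero on the rest. Zhong and Fukushima [21] built ν-K-SVCR on the same 1-versus-1-versus-rest structure. Following ν-SVM [19], they let the optimization choose the margin $\rho$ and the tube width $\varepsilon$. Their theorem on support vectors and margin errors assumes $\rho>\varepsilon>0$, and their equivalence with K-SVCR assumes $\rho>0$.

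It is natural to try to derive these assumptions from separability. Binary ν-SVM has a zero weight vector only when the reduced convex hulls of the classes meet [8], which cannot happen on separable data. One might therefore hope that a feature space sufficient for both 1-a-a and 1-a-1 can be enlarged moderately to serve the merged machine. This article shows that it cannot, even for three classes and with an arbitrary new feature map. The map may depend on the points and on the whole family of labellings, but not on which labelling is presented.

Several earlier results are related. Daniely et al. [10] compare decomposition schemes within a fixed feature space, and the lower bounds of [9] for convex losses concern noisy data. The rank needed to reproduce ordered labels has been studied as generalized round-rank [17] and as monotone rank [14]. The square-root lower bound in [14] applies Forster's theorem [11] to a thresholded matrix of large sign rank. Bun and Juvekar [5] prove that intersections of two halfspaces need exponentially many features as the input dimension grows. These last two results concern sets that are themselves hard to separate, whereas each of our classes needs only a constant number of features.

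The closest result we know is that of Hatami et al. [12], who give matrices of sign rank three whose approximate rank is polynomial in their size. Approximate rank constrains the magnitude of every entry. Here the function may be arbitrarily large on two of the three classes, and no gap between classes is required. We know of no earlier polynomial lower bound for three ordered classes of constant sign rank. Our exponent tends to 1 as $N$ grows.

Section 2 recalls ν-K-SVCR and three known tools. Section 3 constructs the examples and proves the lower bounds. Section 4 gives the upper bound, and Section 5 states what remains open.

## 2 ν-K-SVCR

### 2.1 *The Machine for One Pair of Classes*

Let $X=\{\mathbf x_1,\dots,\mathbf x_l\}\subset R^N$. Label the two chosen classes $y_i=\pm1$ and the rest $y_i=0$. Put $S=\{i:y_i\ne0\}$ and $l_{12}=|S|$. For a feature map $\phi$, write

$$g_i=(\mathbf w\cdot\phi(\mathbf x_i))+b. \tag{1}$$

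Given $\nu_1,\nu_2\in(0,1]$ and $C,D>0$, the problem of [21] is

$$\begin{aligned}\min\ \ &\tfrac12\|\mathbf w\|^2+C(\bar\xi-\nu_1\rho)+D(\bar\zeta+\nu_2\varepsilon)\\ \text{s.t.}\ \ &y_ig_i\ge\rho-\xi_i,\quad \xi_i\ge0,\quad i\in S,\\ &|g_i|\le\varepsilon+\zeta_i,\quad \zeta_i\ge0,\quad i\notin S,\\ &\rho\ge\varepsilon\ge0,\end{aligned}\tag{2}$$

where $\bar\xi$ and $\bar\zeta$ are the averages of the two kinds of slack variables. We have merged the two tube slacks of [21] into one, which gives an equivalent problem because $\varepsilon\ge0$.

The *rank* of $\phi$ is the rank of its kernel matrix on $X$. The vectors $g=(g_i)$ of the form (1) make up a subspace of $R^l$ whose dimension exceeds the rank by at most one. We say that $\phi$ *fits* the labelling $y$ if some such vector satisfies

$$y_ig_i\ge1\quad(i\in S),\qquad |g_i|\le1\quad(i\notin S). \tag{3}$$

A machine without training errors has $y_ig_i>\varepsilon$ on $S$ and $|g_i|\le\varepsilon$ elsewhere, so it satisfies (3) after rescaling. A lower bound for (3) therefore applies to K-SVCR and ν-K-SVCR with any parameters.

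### 2.2 *Known Tools*

**Fact A** (Cohen et al. [7, Lemma 1]). *Let $V\subset R^l$ be a subspace of dimension at most $d$, and let $\mu>0$. There is a diagonal matrix $\Lambda$ with entries in $[0,1]$, at most $d/\mu$ of them different from 1, such that the orthogonal projection $P$ onto $\Lambda V$ has $P_{ii}\le\mu$ for all $i$.*

**Fact B** (a consequence of Tropp [20, Theorem 1.1]). *Let $Y_i$ be independent positive semidefinite $M\times M$ matrices with $\|Y_i\|\le R$. If $T\ge e^2\|\sum_i\mathbb EY_i\|$, then $\|\sum_iY_i\|\le T$ with probability at least $1-Me^{-T/R}$.*

**Fact C** (Brugiapaglia et al. [4, Theorem 1.1], extending [18]). *There are absolute constants $\kappa,\kappa_0,\kappa_1>0$ with the following property. Let $Z_1,\dots,Z_l$ be independent copies of a random vector $Z\in R^M$ with $\|Z\|_\infty\le Q$. Let $\mathcal S\subset\{f:\|f\|_1\le\sqrt s\}$ and $\delta\in(0,\kappa)$, and suppose that*

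$$l\ge\kappa_0\,\delta^{-2}sQ^2\log(eM)\log^2(sQ^2/\delta).$$

*Then, with probability at least $1-2\exp(-\delta^2l/(sQ^2))$,*

$$\sup_{f\in\mathcal S}\Big|\frac1l\sum_{i=1}^l(f\cdot Z_i)^2-\mathbb E(f\cdot Z)^2\Big|\le\kappa_1\delta\Big(1+\sup_{f\in\mathcal S}\mathbb E(f\cdot Z)^2\Big).$$

## 3 THE LOWER BOUNDS

In this section $N\ge2$ is fixed and $l\to\infty$. The letter $c$ denotes a positive constant that depends only on $N$ and may change between occurrences. All $o(\cdot)$ terms are uniform in the feature map and the labelling.

### 3.1 *The Formulation of the Examples*

Fix $\beta\in(0,1/2]$, and set

$$n=\lceil l^\beta\rceil,\qquad p=\frac1{(N+2)n},\qquad M=n^N.$$

Draw the $l$ points of $X$ independently and uniformly from

$$\Omega=[0,1]^{N-1}\times[-n,(N+1)n].$$

Write $\mathbf x=(\mathbf u,z)$. For each of the $M$ indices $j=(\mathbf a,a_0)\in\{1,\dots,n\}^{N-1}\times\{1,\dots,n\}$, let

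$$t_j(\mathbf x)=z-\mathbf a\cdot\mathbf u-a_0.$$

The $j$th labelling is $y^j_i=\chi(t_j(\mathbf x_i))$, where

$$\chi(t)=\begin{cases}+1,&0<t<1,\\-1,&-1<t<0,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

Thus the two chosen classes are adjacent parallel strips, and the third class is everything else. Let $S_j=\{i:y^j_i\neq0\}$.

Almost surely no point has $t_j\in\{-1,0,1\}$. Each of the polynomials

$$t_j(1-t_j),\qquad -t_j(1+t_j),\qquad t_j^2-1 \tag{5}$$

is then positive on one class and negative on the other two. Hence the kernel $(1+\mathbf x\cdot\mathbf x')^2$, of rank at most $(N+1)(N+2)/2$, solves every 1-a-a and 1-a-1 subproblem without error.

Since $1\le\mathbf a\cdot\mathbf u+a_0\le Nn$, every interval $I\subset[-n,n]$ satisfies

$$\Pr\{t_j(\mathbf x)\in I\}=p|I|. \tag{6}$$

### 3.2 *The Properties of the Examples*

A space of small dimension cannot correlate with many nearly orthogonal functions. This is a classical source of lower bounds in approximation theory [3]. To use it, we first add to $\chi$ a small correction supported on the third class.

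LEMMA 3.1 *There are constants $c_1>0$ and $L_0\ge2$, depending only on $N$, with the following property. For $L_0\le L\le n$, there is a function $\omega$ supported on $[L/2,L]$, with $|\omega|\le c_1L^{-2}$, such that $\psi=\chi+\omega$ satisfies $|\psi|\le1$ and*

$$\mathbb E\Big(\sum_jf_j\,\psi(t_j(\mathbf x))\Big)^2\le c\,pB\|f\|^2\quad\text{for all }f\in R^M, \tag{7}$$

*where $B=\max\{1,L^{N-3}\}$ and $\mathbf x$ is uniform on $\Omega$.*

*Proof* Let $m_k=\int\chi(t)t^k\,dt$, so that $m_0=0$ and $|m_k|\le1$. Choose polynomials $q_k$ with $\int_{1/2}^1q_k(t)t^i\,dt=\delta_{ik}$ for $0\le i,k<N$. On $[L/2,L]$ define

$$\omega(t)=-\sum_{k=1}^{N-1}m_kL^{-k-1}q_k(t/L).$$

The supremum and the total variation of $\omega$ are at most $c_1L^{-2}$ for a suitable $c_1$. Take $L_0=\max\{2,\sqrt{c_1}\}$. Then $|\psi|\le1$, and the moments of $\psi$ of orders $0,\dots,N-1$ vanish.

Put $\hat\psi(\theta)=\int\psi(t)e^{-2\pi\mathrm i\theta t}dt$ and

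$$H(\theta)=|\hat\psi(\theta)|^2(1+1/|\theta|)^{N-1}.$$

We bound $H$ in three ranges.

(i). Let $0<|\theta|\le1/L$. Taylor's formula and the vanishing moments give $|\hat\psi(\theta)|\le c|\theta|^N\int|\psi(t)||t|^Ndt\le c|\theta|^NL^{N-1}$. Hence $H(\theta)\le c|\theta|^{N+1}L^{2N-2}\le cB$.

(ii). Let $1/L\le|\theta|\le1$. Then $|\hat\psi(\theta)|\le|\hat\chi(\theta)|+\|\omega\|_1\le c|\theta|$. Hence $H(\theta)\le c|\theta|^{3-N}\le cB$.

(iii). Let $|\theta|\ge1$. The total variation of $\psi$ is at most $c$, so $H(\theta)\le c\theta^{-2}$.

Now let $F_{\mathbf a}(\theta)=\sum_{a_0}f_{(\mathbf a,a_0)}e^{-2\pi\mathrm i\theta a_0}$. We extend the integral in $z$ to the whole line and apply Plancherel's theorem. The left-hand side of (7) is at most

$$p\int|\hat\psi(\theta)|^2\int_{[0,1]^{N-1}}\Big|\sum_{\mathbf a}F_{\mathbf a}(\theta)e^{-2\pi\mathrm i\theta\,\mathbf a\cdot\mathbf u}\Big|^2d\mathbf u\,d\theta.$$

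In the inner integral, substitute $\mathbf v=|\theta|\mathbf u$ and enlarge the domain to $[0,\lceil|\theta|\rceil]^{N-1}$, where the exponentials are orthogonal. Since $\lceil|\theta|\rceil/|\theta|\le1+1/|\theta|$, we obtain the bound

$$p\int H(\theta)\sum_{\mathbf a}|F_{\mathbf a}(\theta)|^2d\theta.$$

The sum is 1-periodic and has integral $\|f\|^2$ over a period. Adding the bounds (i)–(iii) over all periods proves (7). □

Let $\psi_j\in R^l$ be the vector with entries $\psi(t_j(\mathbf x_i))$. The parameter $L$ may depend on $l$.

LEMMA 3.2 *With probability tending to 1, the set $X$ has the following properties.*

*(a). For every $j$, each of the classes $\pm1$ has between $pl/2$ and $2pl$ points, and at most $pLl$ points have $t_j\in[L/2,L]$.*

*(b). For every $v\in R^l$,*

$$\sum_j(\psi_j\cdot v)^2\le c\,p\,(Bl+M\log l)\|v\|^2.$$

*(c). For every $v\in R^l$,*

$$\sum_{j:\ |\psi_j\cdot v|>\|v\|\log^3l}(\psi_j\cdot v)^2\le c\,pBl\,\|v\|^2.$$

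*Proof* (a). By (6), the three counts are binomial with means $pl$, $pl$ and $pLl/2$. These means are at least $c\sqrt l$, and $M$ is polynomial in $l$. Chernoff's inequality and a union bound give the claim.

(b). Let $\Psi(\mathbf x)=(\psi(t_j(\mathbf x)))_j\in R^M$. For fixed $\mathbf a$, the sum of $\psi(t_j(\mathbf x))^2$ over $a_0$ is at most $2+(L/2+1)c_1^2L^{-4}\le c$. Therefore $\|\Psi(\mathbf x)\|^2\le cn^{N-1}\le cpM$.

Apply Fact B to $Y_i=\Psi(\mathbf x_i)\Psi(\mathbf x_i)^T$. By (7), $\|\sum_i\mathbb EY_i\|\le cpBl$. Hence, with probability tending to 1, $\|\sum_iY_i\|\le cp(Bl+M\log l)$. This is the squared operator norm of the matrix with rows $\psi_j$.

(c). Apply Fact C with

$$Z=\Psi(\mathbf x)/\sqrt{pB},\qquad Q^2=1/(pB),\qquad s=\lfloor pBl/\log^4l\rfloor,\qquad\delta=\kappa/2,$$

and let $\mathcal S$ consist of the unit vectors with at most $s$ nonzero entries. Here $sQ^2\sim l/\log^4l$ and $\log(eM)\le c\log l$. So the hypothesis holds for large $l$, and the failure probability tends to zero. By (7), $\mathbb E(f\cdot Z)^2\le c$ on $\mathcal S$. Consequently every matrix formed by at most $s$ of the rows $\psi_j$ has squared norm at most $cpBl$.

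Let $\|v\|=1$. If $s$ indices satisfied $|\psi_j\cdot v|>\log^3l$, we would have $s\log^6l\le cpBl$, which is false for large $l$. Thus the sum in (c) has fewer than $s$ terms, and the same norm bound applies to it. □

Counting large values through the norm of a submatrix, as in (c), is an idea from the Halász–Montgomery method [16]. Unlike (b), the bound in (c) does not contain $M$, which may be much larger than $l$.

The next lemma deals with the absence of an upper bound on $|g_i|$ for $i\in S$. It replaces $\psi_j$ by a vector that acts in the same way on a reweighted function space and is small in every coordinate.

LEMMA 3.3 *Let $X$ be as in Lemma 3.2, and let $V\subset R^l$ be a subspace of dimension at most $d$. Put $\mu=d\log l/l$, and let $\sigma\ge\sqrt\mu\log^3l$. There are a matrix $\Lambda=\mathrm{diag}(\lambda_i)$ with $\lambda_i\in[0,1]$ and vectors $r_j\in R^l$ such that*

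$$\psi_j\cdot h=r_j\cdot h\quad\text{for all }h\in\Lambda V\text{ and all }j. \tag{8}$$

*Moreover, all but a fraction $3/\sqrt{\log l}$ of the indices $j$ satisfy*

$$|\{i\in S_j:\lambda_i\ne1\}|\le c\,pl/\sqrt{\log l}, \tag{9}$$

$$\|r_j\|_\infty\le\sigma+\frac{c\,pBd^2\log^{3/2}l}{\sigma M}, \tag{10}$$

$$\|r_j\|^2\le c\,pd\,(Bl/M+\log l)\sqrt{\log l}. \tag{11}$$

*Proof* Take $\Lambda$ and $P$ from Fact A. Let $e_j$ be obtained from $P\psi_j$ by keeping the entries of absolute value greater than $\sigma$ and setting the others to zero. Define

$$r_j=(P\psi_j-e_j)+Pe_j.$$

For $h\in\Lambda V$ we have $Ph=h$, which gives (8). Since $|P_{ik}|\le\sqrt{P_{ii}P_{kk}}\le\mu$, we also have

$$\|r_j\|_\infty\le\sigma+\mu\|e_j\|_1,\qquad\|r_j\|\le2\|P\psi_j\|. \tag{12}$$

We estimate three averages over $j$. First, at most $l/\log l$ of the weights $\lambda_i$ differ from 1, and a given $i$ belongs to $S_j$ for at most a fraction $2/n$ of the indices. So the left-hand side of (9) has average at most $cpl/\log l$.

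Second, let $v$ be the $i$th column of $P$. Then $(P\psi_j)_i=\psi_j\cdot v$ and $\|v\|^2=P_{ii}\le\mu$, so $\sigma\ge\|v\|\log^3l$. Lemma 3.2(c) yields

$$\sum_j|(e_j)_i|\le\sigma^{-1}\sum_j(e_j)_i^2\le c\,pBl\,P_{ii}/\sigma.$$

Since $\sum_iP_{ii}\le d$, the average of $\mu\|e_j\|_1$ is at most $cpBd^2\log l/(\sigma M)$.

Third, apply Lemma 3.2(b) to each vector of an orthonormal basis of $\Lambda V$. The average of $\|P\psi_j\|^2$ is then at most $cpd(Bl/M+\log l)$.

By Markov's inequality, each of the three quantities exceeds $\sqrt{\log l}$ times its average for at most a fraction $1/\sqrt{\log l}$ of the indices. Together with (12), this proves (9)–(11). □

### 3.3 *The Rank Needed for an Exact Fit*

THEOREM 3.4 *Let $N\ge2$, $\alpha=\min\{\frac{N-1}N,\frac{N+1}{N+3}\}$ and $\beta=1-\alpha$. With probability tending to 1 over $X$, every feature map of rank at most $l^\alpha/\log^2l$ fits at most a fraction $3/\sqrt{\log l}$ of the labellings (4).*

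*Proof* Take $L=\max\{L_0,4c_1\}$, so that $B\le c$, and let $X$ be as in Lemma 3.2. Since $\beta=\max\{1/N,\,2/(N+3)\}$, we have

$$M\ge l,\qquad n^{N+3}\ge l^2. \tag{13}$$

Let $V$ be the space of vectors (1). Apply Lemma 3.3 with $d=2l^\alpha/\log^2l\le cpl/\log^2l$ and $\sigma=1/8$. This is allowed because $\mu\le cp$ is polynomially small in $l$.

Fix $j$ satisfying (9)–(11). By (13), the second term in (10) is at most

$$c\,l^2n^{-N-3}\log^{-5/2}l=o(1).$$

Thus $\|r_j\|_\infty\le1/4$. By (11) and (13), $\sqrt l\,\|r_j\|=o(pl)$.

Suppose that $g\in V$ satisfies (3) for $y^j$, and put $h=\Lambda g$. Then $|h_i|\le1$ outside $S_j$. By Lemma 3.2(a) and (9),

$$m:=\sum_{i\in S_j}y^j_ih_i=\sum_{i\in S_j}|h_i|\ge|S_j|-o(pl)\ge pl/2.$$

The correction $\omega$ affects at most $pLl$ points, all outside $S_j$. Hence

$$\psi_j\cdot h\ge m-c_1L^{-2}\cdot pLl\ge m-pl/4.$$

On the other hand, splitting the inner product between $S_j$ and its complement gives

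$$r_j\cdot h\le\|r_j\|_\infty\,m+\sqrt l\,\|r_j\|\le m/4+o(pl).$$

By (8), $3m/4\le pl/4+o(pl)$. For large $l$ this contradicts $m\ge pl/2$. □

The proof uses only the dimension of $V$. It therefore also covers expansions in a limited number of Gaussian or other kernel functions, provided that their centres are chosen without the labels.

### 3.4 *The Collapse of ν-K-SVCR*

A soft-margin machine need not fit every example. The next theorem shows that, at a somewhat smaller rank, the slack variables do not help.

THEOREM 3.5 *Let $N\ge3$, $\beta=4/(N+9)$, and fix $\gamma\in(0,1)$. With probability tending to 1 over $X$, the following holds for every feature map of rank at most $l^{(N+1)/(N+9)}/\log^8l$. For all but a fraction $3/\sqrt{\log l}$ of the labellings (4), and for all parameters with*

$$\nu_1\le1-\gamma,\qquad D\nu_2\ge\gamma\,C\nu_1, \tag{14}$$

*the unique optimal solution of (2) is zero. In particular, $\mathbf w=0$ and $b=\rho=\varepsilon=0$.*

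*Proof* In this proof, constants may also depend on $\gamma$. Set $\sigma=\gamma p/8$ and $L=\sqrt{c_1/\sigma}$. For large $l$ we have $L_0\le L\le n$, and

$$|\omega|\le\sigma,\qquad B\le cn^{(N-3)/2}.$$

Let $X$ be as in Lemma 3.2. The space $V$ of vectors (1) has dimension at most

$$d=2l^{1-2\beta}/\log^8l\le c\,l\,n^{-2}/\log^8l.$$

Thus $\sqrt\mu\log^3l\le c/(n\sqrt{\log l})\le\sigma$, and Lemma 3.3 applies.

Fix $j$ satisfying (9) and (10), and write $y=y^j$ and $S=S_j$. The second term in (10), divided by $\sigma$, is at most

$$c\,n\cdot n^{(N-3)/2}\cdot l^2n^{-4}\cdot n^{-N}\cdot o(1)=l^2n^{-(N+9)/2}\cdot o(1)=o(1).$$

Hence $\|r_j\|_\infty\le2\sigma$. By (8) and $|\omega|\le\sigma$, every $g\in V$ satisfies

$$G:=\sum_{i\in S}\lambda_iy_ig_i\le3\sigma\sum_{i=1}^l\lambda_i|g_i|. \tag{15}$$

Consider any feasible point of (2). For $i\in S$ we have $\xi_i\ge\max\{0,-y_ig_i\}$, and so $|g_i|\le y_ig_i+2\xi_i$. For $i\notin S$ we have $|g_i|\le\varepsilon+\zeta_i$. Substituting these bounds in (15) gives

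$$(1-3\sigma)G\le6\sigma l_{12}\bar\xi+3\sigma l(\varepsilon+\bar\zeta). \tag{16}$$

Since $l_{12}\ge pl$, the first constraint of (2) and (9) give

$$G\ge\sum_{i\in S}\lambda_i(\rho-\xi_i)\ge(1-o(1))\,l_{12}\rho-l_{12}\bar\xi. \tag{17}$$

Combine (16) and (17), and divide by $l_{12}$. We have $\sigma\to0$ and $3\sigma l/l_{12}\le3\gamma/8$. Therefore, for large $l$,

$$\rho\le(1+\gamma)\bar\xi+\frac\gamma2(\varepsilon+\bar\zeta). \tag{18}$$

By (14), it follows that

$$C\nu_1\rho\le C(1-\gamma^2)\bar\xi+\frac{D\nu_2}2(\varepsilon+\bar\zeta).$$

As $\nu_2\le1$, the objective of (2) is at least

$$\frac12\|\mathbf w\|^2+C\gamma^2\bar\xi+\frac D2(\bar\zeta+\nu_2\varepsilon).$$

The zero point is feasible and has objective value 0. It is therefore optimal, and every optimal point has $\mathbf w=0$, $\varepsilon=0$ and zero slacks. Then (18) gives $\rho=0$, and the constraint of any example outside $S$ gives $b=0$. □

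Every fixed choice of parameters with $\nu_1<1$ satisfies (14) for some $\gamma$. Thus the hypotheses of Theorems 3.1 and 3.3 of [21] cannot be replaced by 1-a-a and 1-a-1 separability. They fail on these examples even if the feature map contains all quadratic monomials together with any other features within the stated rank.

### 3.5 *The Connection to Monotone Rank*

The sign rank of a $\pm1$ matrix is the least rank of a real matrix with the same signs. Theorem 3.4 separates it from monotone rank using only three values.

COROLLARY 3.6 *Let $\eta\in(0,1)$. For all large $l$ there is a matrix $Y$ with $l$ columns, at most $l^2$ rows and entries in $\{-1,0,1\}$ such that:*

*(i). For each of the three values, the $\pm1$ matrix marking its positions has sign rank $O(\eta^{-2})$.*

*(ii). Every real matrix $A$ with $A_{ji}<A_{jk}$ whenever $Y_{ji}<Y_{jk}$ has rank at least $l^{1-\eta}$.*

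*Proof* Take $N=\lceil2/\eta\rceil\ge3$ in Theorem 3.4 and set $Y_{ji}=y^j_i$. Then $\beta=2/(N+3)<\eta$, and $M\le l^2$ for large $l$. Statement (i) follows from (5).

For (ii), use the $i$th column of $A$ as $\phi(\mathbf x_i)$. Each row of $A$ orders the three classes strictly, so an increasing affine function of that row satisfies (3). Hence $\phi$ fits all the labellings, and its rank exceeds $l^{1-\beta}/\log^2l$. □

## 4 THE UPPER BOUND

The following construction works for every point set and needs only 1-a-1 separability. It uses orderings with few crossings, which Alon et al. [1] used to bound sign rank.

THEOREM 4.1 *Fix $N\ge2$ and a degree $k$. Let $0<\delta\le1/2$, and let $X$ be any set of $l\ge2$ points in $R^N$. There is a feature map $\phi$ of rank $O_{N,k}(\delta^{-2}l^{1-1/N}\log^3l)$ with the following property. If every two classes of a labelling $y\in\{-1,0,1\}^l$ are strictly separated by a polynomial of degree at most $k$, then some $\mathbf w$ satisfies*

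$$|(\mathbf w\cdot\phi(\mathbf x_i))-y_i|\le\delta,\qquad i=1,\dots,l. \tag{19}$$

*Proof* Consider the sets $\{\mathbf x\in X:q(\mathbf x)>0\}$ with $\deg q\le k$. They have bounded VC dimension, so there are $l^{O(1)}$ of them. Any $m$ of them divide $X$ into $O(m^N)$ cells. For such a set system, the theorem of Chazelle and Welzl [6] gives an ordering of $X$ in which each set separates $O(l^{1-1/N})$ consecutive pairs. See [15, Chapter 5] for these facts.

An admissible labelling is determined by three of these sets, because each point belongs to the class that wins both of its comparisons. So there are $l^{O(1)}$ admissible labellings. Two consecutive points with different labels are separated by one of the three sets. Hence each labelling is constant on each of $s=O(l^{1-1/N})$ intervals that partition the ordering.

Let $\phi_0(\mathbf x_i)$ be the indicator vector of the dyadic intervals that contain the position of $\mathbf x_i$. Then $\|\phi_0(\mathbf x_i)\|^2=O(\log l)$. Every interval is a disjoint union of $O(\log l)$ dyadic intervals. Therefore $y_i=\mathbf w_0\cdot\phi_0(\mathbf x_i)$ for some $\mathbf w_0$ with $\|\mathbf w_0\|^2=O(s\log l)$.

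By the Johnson–Lindenstrauss lemma [13], for any $m$ vectors and $0<\vartheta<1$ there is a linear map into dimension $O(\vartheta^{-2}\log m)$ that changes each inner product $v\cdot v'$ by at most $\vartheta\|v\|\|v'\|$. Apply it to all the vectors $\mathbf w_0$ and $\phi_0(\mathbf x_i)$, with $\vartheta$ a small constant multiple of $\delta/(\sqrt s\log l)$. This gives (19) in dimension $O(\delta^{-2}s\log^3l)$. □

With $\delta=1/2$, the function $2(\mathbf w\cdot\phi)$ satisfies (3). Together with Theorem 3.4, this gives the following result.

COROLLARY 4.2 *Let $d_N(l)$ be the least number such that every set of $l$ points in $R^N$ has a feature map of at most that rank which fits all three-class labellings that are 1-a-a separable by quadratic polynomials. Then*

$$d_2(l)=l^{1/2+o(1)},\qquad d_3(l)=l^{2/3+o(1)},$$

*and, for fixed $N\ge4$,*

$$l^{1-2/(N+3)-o(1)}\le d_N(l)\le l^{1-1/N+o(1)}.$$

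Theorem 4.1 also limits Theorem 3.5. For fixed parameters, choose $\delta\le1/2$ with $D\nu_2\delta<C\nu_1(1-\delta)$. The weight vector $t\mathbf w$, with $b=0$, $\rho=t(1-\delta)$, $\varepsilon=t\delta$ and zero slacks, is feasible for (2). Its objective value is negative for small $t>0$, so zero is no longer optimal. Table 1 compares the exponents.

Table 1. Exponents of $l$ in the kernel rank, ignoring logarithmic factors.

| $N$ | 2 | 3 | 4 | 5 | 10 | general $N\ge3$ |
|---|---|---|---|---|---|---|
| Zero solution below (Theorem 3.5) | – | 1/3 | 5/13 | 3/7 | 11/19 | $1-8/(N+9)$ |
| No exact fit below (Theorem 3.4) | 1/2 | 2/3 | 5/7 | 3/4 | 11/13 | $1-2/(N+3)$ |
| Sufficient (Theorem 4.1) | 1/2 | 2/3 | 3/4 | 4/5 | 9/10 | $1-1/N$ |

## 5 CONCLUSION

On three-class problems that 1-a-a and 1-a-1 solve with a quadratic kernel, a 1-versus-1-versus-rest machine needs kernel rank $l^{1-\Theta(1/N)}$ in the worst case. For $N\ge3$ and fixed parameters with $\nu_1<1$, a rank of this form is needed even to obtain a nonzero solution of ν-K-SVCR.

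The bounds concern kernels chosen without the labels, since otherwise the single feature $\phi(\mathbf x_i)=y_i$ would suffice. They concern the machine for one pair of classes rather than the final vote, and they do not restrict kernels of full rank. In our examples the two chosen classes are adjacent and contain a vanishing fraction of the points. The exact exponent of $d_N(l)$ for $N\ge4$ remains open, as does the exact rank at which the zero solution can be avoided.
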